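\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle_k}

\title{Optimal server size in a batch-service vacation queue with an optional service: a square-root law and the heavy-traffic price of the $(a,b)$ rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Queues with batch-size-dependent service are usually analyzed under the $(a,b)$ rule. We compare this rule with the best of all policies in a discrete-time queue with independent group arrivals, vacations and a second optional service. A batch of size $r$ occupies the server for a time with mean about $mr+s$ and variance about $c^2m^2r^2$, subject to regularity and moment conditions. Let $\rho<1$ be $m$ times the arrival rate. With unlimited batch capacity, the rule minimizing the mean queue length changes form at $\rho=1/(1+c^2)$. Below this load it serves a long queue in one batch. Above it, the optimal batch size grows like an explicit multiple of the square root of the queue length. For $c>0$ and $\rho\to1$, we determine the exact limiting trade-off between mean queue length and energy saving factor, for unlimited capacity and for capacity of order $1/(1-\rho)$. The $(a,b)$ rules fall strictly short of it, whatever vacations they use. With unlimited capacity and no energy constraint, in units of $c^2s/(m(1-\rho)^2)$, the best $(a,b)$ rule has limiting mean queue length $2$, while the optimum is a universal constant between $1.45$ and $1.4572$. A square-root rule that does not use the arrival rate comes within $0.5\%$ of this constant. We also find its limiting joint distribution of queue length and server size.
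\end{abstract}

\section{Introduction}

A server that handles packets in batches pays an overhead once per batch. Large batches therefore raise throughput and leave more time for sleep modes. The standard operating policy is the general bulk-service $(a,b)$ rule: wait until $a$ customers are present, then take as many as possible, up to $b$.

Verma and Pradhan (2026) \cite{VP} obtained the joint distribution of queue length and server size under this rule. Their model has group arrivals, a first essential service (FES), a second optional service (SOS) and queue-length-dependent vacations. Their sensitivity analysis studies how the mean queue length and the energy saving factor respond to the system parameters. Behind it lies a design question: how small can the queue be made for a given energy saving, and can an $(a,b)$ rule with suitable vacations achieve this?

The geometric and negative binomial laws in that analysis have a mean that is affine in the batch size, and hence a variance that is quadratic. One such phase is enough to give the whole service a quadratic variance, even if it is only the optional phase. A larger batch then reduces the overhead per customer but increases the variance per customer. We show that the right balance depends on the current queue length, and we compute what is lost by ignoring this.

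\subsection{Literature review}

The $(a,b)$ rule is due to Neuts (1967) \cite{Neuts}. For service times that do not depend on the batch size, Deb and Serfozo (1973) \cite{DS} proved its optimality under Poisson arrivals. Aalto (1998) \cite{Aalto} studied optimal control with group arrivals, and Zeng and Xia (2017) \cite{ZX} characterized the best threshold.

For size-dependent service, most work evaluates a prescribed rule; see Nandy and Pradhan (2021) \cite{NP}, Inoue (2021) \cite{Inoue} and Takine (2026) \cite{Takine}. Xu et al.\ (2025) \cite{XZN} described the optimal batching problem as unsolved. They computed approximately optimal policies numerically and observed that the threshold structure need not persist.

The choice of a fixed batch size is classical. In the $M/M/1$ lot-sizing model of Karmarkar (1987) \cite{Kar}, the best lot size in heavy traffic is about twice the smallest stable one, and delay has order $(1-\rho)^{-2}$. Both features reappear below for the best $(a,b)$ rule. Dimitriou and van Leeuwaarden (2026) \cite{DvL} showed how service variance changes the best pool size in group testing. Square-root batch sizes are known for the flow time of a fixed set of jobs without arrivals; see Dobson et al.\ (1987) \cite{DKR}.

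Reiman and Wein (1998) \cite{RW} and Markowitz et al.\ (2000) \cite{MRW} derived state-dependent lot sizes for multiclass systems with setups from approximating diffusion control problems. Gupta and Zhang (2022) \cite{GZ} used diffusion control for limited processor sharing. In our limit the batch size controls both drift and variance. We prove convergence by inserting a solution of the limiting equation into the exact dynamics, an idea developed in general form by Braverman et al.\ (2020) \cite{BGH}.

\subsection{Motivation and major contribution}

To our knowledge, neither the form of the optimal batch size nor the loss under the $(a,b)$ rule has been determined for such service laws. Under the assumptions of Section \ref{model}, we prove the following.

\begin{itemize}
\item[(i)] With unlimited capacity and any fixed load, Theorem \ref{thmA} gives the asymptotics of the optimal batch size as the queue length $n$ grows. For the mean queue length, the optimal batch is eventually $n$ if $\rho(1+c^2)<1$. If $\rho(1+c^2)>1$, it is asymptotic to
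\[
\sqrt{\frac{2sn}{m\{\rho(1+c^2)-1\}}}.
\]
The theorem also covers time in service and energy costs.

\item[(ii)] For $c>0$ and $\rho\to1$, Theorem \ref{thmB} gives the least mean queue length compatible with a prescribed energy saving factor. The capacity is unlimited or of order $1/(1-\rho)$. After scaling, the answer is a Legendre transform of a solution of $q'=1-2t/q^2$, independently of the arrival and service laws. The theorem also gives the strictly larger optimum over $(a,b)$ rules with arbitrary vacations.

\item[(iii)] For $c>0$, unlimited capacity and $\rho\to1$, Theorem \ref{thmC} gives the limiting joint law of queue length and server size under a square-root rule. With the best coefficient, its limiting mean queue length is $27\%$ below that of the best $(a,b)$ rule and within $0.5\%$ of the optimum.
\end{itemize}

\subsection{Organization of the paper}

Section \ref{model} describes the model, and Section \ref{state} collects the basic relations. Sections \ref{fixed}, \ref{heavy} and \ref{joint} prove the three theorems. Section \ref{cases} gives particular cases and numerical illustrations, and the last section concludes.

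\section{Description of the mathematical model}\label{model}

\begin{itemize}
\item \emph{\textbf{Arrival process:}} Time is slotted. The numbers of arrivals in successive slots are independent copies of a variable $A$ with mean $\lambda>0$, all moments finite, and $\Pr(A=0)>0$. We write $A(t)$ for the number of arrivals in $t$ slots. Our $\lambda$ is the quantity $\lambda\bar g$ of \cite{VP}. The buffer is infinite.

\item \emph{\textbf{Service process:}} A batch of size $r$ receives an FES of length $S_r$. Each member then opts for the SOS independently with probability $p$. If $Y$ members do so, the same server provides an SOS of length $S^O_Y$, where $S^O_0=0$. Thus the batch occupies the server for $T_r=S_r+S^O_Y\ge1$ slots. Given the sizes, service times are independent of each other and of the arrivals.

\item \emph{\textbf{Dependence on the batch size:}} Put $\tau_r=\E T_r$. We assume that there are constants $m>0$, $s>0$, $c\ge0$ and $d$ such that $s_r:=\tau_r-mr$ is positive for every $r$ and, as $r\to\infty$,
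\begin{equation}\label{S}
s_r=s+o(1/r),\quad \Var T_r=c^2m^2r^2+dr+o(r),\quad \E T_r^j=O(r^j)\ \ (j\ge1).
\end{equation}
Section \ref{cases} verifies this for deterministic, geometric and negative binomial phases with affine means. We assume that $\rho=\lambda m<1$ and put $\eps=1-\rho$. Note that $\rho$ measures the load without the overhead.

\item \emph{\textbf{Service rule:}} The batch capacity is $\bar b\le\infty$. When the server is free and $n$ customers wait, it either starts a batch of size $1\le r\le\min(n,\bar b)$ or idles for one slot. Idling is denoted by $r=0$, with $T_0=\tau_0=s_0=1$. A \emph{policy} may use the whole past and independent randomization. A \emph{stationary rule} chooses $r$ as a function of $n$.

\item \emph{\textbf{Vacation policy:}} A vacation is a run of idle slots. A policy is of \emph{$(a,b)$ type} if, for some $b\le\bar b$, every batch has size $\min(n,b)$. Its idling decisions are unrestricted. This class contains all $(a,b)$ rules with single or multiple queue-length-dependent vacations.
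\end{itemize}

Throughout, $C$ and $\delta$ are positive constants that may change from line to line, and $s_*=\inf_{r\ge0}s_r>0$.

\section{State of the system and performance indices}\label{state}

Let $0=t_0<t_1<\cdots$ be the decision epochs. Let $N_k$ be the queue length and $R_k$ the action at $t_k$. Action $r$ changes the queue length by $\Delta_r=A(T_r)-r$, and
\begin{gather}
\E\Delta_r=\lambda s_r-\eps r=(s_r-\eps\tau_r)/m,\label{mean}\\
\E\Delta_r^2=\lambda^2\Var T_r+\tau_r\Var A+(\lambda s_r-\eps r)^2,\qquad \E|\Delta_r|^j\le C_j(1+r)^j.\label{second}
\end{gather}
The expected number of customer-slots spent in the queue before the next decision is
\[
W(n,r)=(n-r)\tau_r+\tfrac{\lambda}{2}\,\E[T_r(T_r-1)].
\]
Jensen's inequality and (\ref{S}) give, for $0\le r\le n$,
\begin{equation}\label{W}
W/\tau_r\ge(\rho n-\lambda)/2,\qquad |W/\tau_r-n|\le Cr.
\end{equation}
Consequently,
\begin{equation}\label{quad}
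\tau_r^2+\E|(n+\Delta_r)^2-n^2|\le C(1+n)\tau_r\le C(W+\tau_r).
\end{equation}

For functions $H(n)$ and $\varphi(n,r)$, define
\[
\A H(n,r)=\E H(n+\Delta_r)-H(n),\qquad \av{\varphi}=\frac{\E\sum_{j<k}\varphi(N_j,R_j)}{\E t_k}.
\]
In particular, $\av{\tau}=1$. With $I=\mathbf 1\{r=0\}$, the mean queue length and the energy saving factor are
\[
L_q=\limsup_{k\to\infty}\av{W},\qquad \mathrm{ESF}=\liminf_{k\to\infty}\av{I}.
\]
For a policy with a regenerative steady state, these are the usual stationary quantities. As in \cite{VP}, the ESF is the fraction of time spent dormant or on vacation.

\begin{lem}\label{avg}
If $H\ge0$ has polynomial growth, then $\liminf_k\av{\A H}\ge0$ under every policy. If $L_q<\infty$, then $\E t_k=O(k)$, $\limsup_k\av{I}\le\eps$, and $\av{\A H}\to0$ for every $H(n)=O(1+n)$.
\end{lem}

\begin{proof}
Each $N_k$ has finite moments by (\ref{second}). The first claim follows from $t_k\ge k$ and
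\[
\av{\A H}=\frac{\E H(N_k)-H(N_0)}{\E t_k}.
\]
Let $L_q<\infty$. By Cauchy--Schwarz and (\ref{quad}), $(\E t_k)^2/k\le\sum_{j<k}\E\tau_{R_j}^2\le C\,\E t_k$. Hence $\E t_k=O(k)$. Applying (\ref{quad}) again gives $\E N_k^2=O(k)$, so $\E N_k=o(k)$. This proves the claim for functions of linear growth. Finally, $H(n)=mn$ satisfies $\A H+\eps\tau_r=s_r\ge I$ by (\ref{mean}), which bounds the idle fraction.
\end{proof}

\section{Optimal server size at a fixed load}\label{fixed}

In this section $\bar b=\infty$. We allow an additional cost $w_r\ge0$ per batch, with
\[
w_0=0,\qquad w_r=\omega mr^2+d'r+o(r),\qquad \omega\ge0.
\]
It can represent energy per batch, energy per busy slot and the time customers spend in service. Put $K=W+w_r$. A policy is \emph{optimal} if it minimizes $J=\limsup_k\av{K}$ from every initial state. The choice $w=0$ gives $J=L_q$.

The first lemma uses the transformation of Schweitzer (1971) \cite{Sch} and the standard vanishing-discount method; see Sennott (1999) \cite{Sen}.

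\begin{lem}\label{acoe}
There are a constant $g$ and a function $0\le h(n)\le C(1+n^2)$ such that, with $Z_H=K-g\tau_r+\A H$,
\begin{equation}\label{opt}
\min_{0\le r\le n}Z_h(n,r)=0,\qquad n\ge0.
\end{equation}
Every policy has $J\ge g$. Every stationary rule attaining the minima in (\ref{opt}) has $J=g$.
\end{lem}

\begin{proof}
Consider the discrete-time problem with one-step cost $K/\tau_r$ and transition operator $P_rH=H+\A H/\tau_r$. Let $V_\nu$ be its value with discount factor $\nu\in[1/2,1)$. Idling forever shows that $V_\nu(n)=O(1+n)$, and (\ref{W}) shows that $V_\nu(n)\to\infty$. Let $n_\nu$ minimize $V_\nu$, and put $h_\nu=V_\nu-V_\nu(n_\nu)$ and $g_\nu=(1-\nu)V_\nu(n_\nu)$. The discounted optimality equation is
\begin{equation}\label{disc}
h_\nu(n)+g_\nu=\min_r\{K/\tau_r+\nu P_rh_\nu(n)\}.
\end{equation}

Fix $b_0$ with $\E\Delta_{b_0}<0$. For a suitable $\Phi(n)=Cn^2$ and some $n_0\ge b_0$, action $b_0$ satisfies $K+\frac12\A\Phi\le0$ on $n\ge n_0$. Hence $K/\tau_{b_0}+\nu P_{b_0}\Phi\le\Phi$ there. The rule that uses $b_0$ on this set and idles elsewhere gives $V_\nu\le\Phi+C/(1-\nu)$, so $g_\nu$ is bounded. By (\ref{W}) and (\ref{disc}), $n_\nu$ is bounded too. Enlarge $n_0$ so that $n_\nu<n_0$ for all $\nu$.

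Let $\bar h=\max_{n<n_0}h_\nu(n)$. Iterating (\ref{disc}) with action $b_0$, until the state is below $n_0$, gives $h_\nu\le\Phi+\bar h$. From any $n<n_0$, a path of bounded length leads to $n_\nu$ with probability at least $\delta$: idle until the state is at least $n_\nu$, then serve singly with no arrivals. Iterating (\ref{disc}) until this path is completed or abandoned gives $\bar h\le C+(1-\delta)\bar h$. Thus $h_\nu\le C(1+n^2)$ uniformly in $\nu$.

Let $\nu\uparrow1$ along a subsequence on which $g_\nu$ and $h_\nu$ converge pointwise. Dominated convergence gives (\ref{opt}). Equation (\ref{disc}) also implies $K+\nu\A h_\nu\ge g_\nu\tau_r$. Since $h_\nu$ has linear growth, Lemma \ref{avg} gives $J\ge g_\nu$ for every policy, and hence $J\ge g$. For a minimizing rule, $\av{K}=g-\av{\A h}$, so the same lemma gives $J\le g$.
\end{proof}

\begin{lem}\label{comp}
Let $H_1,H_2=O(1+n^2)$, with $H_1$ bounded below. Suppose that a stationary rule satisfies $Z_{H_1}(n,r(n))\le0\le Z_{H_2}(n,r(n))$ for all large $n$. Then $H_2\le H_1+C$.
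\end{lem}

\begin{proof}
Choose $n_1$ so that the hypotheses and $K-g\tau_r\ge(W+\tau_r)/2$ hold for $n\ge n_1$. Run the rule from $n$, and let $\sigma$ be the first $k$ with $N_k<n_1$. The inequality for $H_1$ gives $\E\sum_{j<\sigma}(W+\tau)(N_j,R_j)<\infty$. Thus $\sigma$ is finite, and $\sup_kN_{k\wedge\sigma}^2$ is integrable by (\ref{quad}). The submartingale $(H_2-H_1)(N_{k\wedge\sigma})$ is therefore dominated by an integrable variable. It follows that $(H_2-H_1)(n)\le\max_{i<n_1}(H_2-H_1)(i)$.
\end{proof}

\begin{thm}\label{thmA}
Let $\bar b=\infty$ and put
\[
\Gamma=\rho(1+c^2)-1+2\omega(1-\rho).
\]
There is an optimal stationary rule $r_*$ with the following behavior as $n\to\infty$.
\begin{itemize}
\item[(i)] If $\Gamma>0$, then $r_*(n)\sim\sqrt{2sn/(m\Gamma)}$.
\item[(ii)] If $\Gamma=0$, then $r_*(n)\sim n$.
\item[(iii)] If $\Gamma<0$, then $r_*(n)=n$ for all large $n$.
\end{itemize}
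Every optimal stationary rule has the same behavior along its recurrent states.
\end{thm}

\begin{proof}
Let $r_*(n)$ be any minimizer in (\ref{opt}). We determine $h$ up to an error $o(n)$, which is enough to identify $r_*$. We use the following observation. Since $\E(n+\Delta_r)\le n+C$, an expansion $h=H+o(n)$ implies $\A(h-H)=o(n)$ uniformly in $r$, and therefore
\begin{equation}\label{small}
Z_H(n,r_*(n))=o(n).
\end{equation}

\emph{Case $\Gamma>0$.} For $H(n)=mn^2/(2\eps)$, equations (\ref{S})--(\ref{second}) give
\[
Z_H(n,r)=\frac{ns_r}{\eps}+\frac{m\Gamma}{2\eps}r^2+d_1r+\xi_r.
\]
Here $d_1$ is a constant, and $\xi_r=o(r)$ does not depend on $n$. The coefficient of $r^2$ comes from
\[
-m+\frac{m\rho(1+c^2)}2+\omega m+\frac{m(\rho^2c^2+\eps^2)}{2\eps}=\frac{m\Gamma}{2\eps}.
\]
Put $\alpha_*=\sqrt{2s/(m\Gamma)}$, $\mu=m\Gamma\alpha_*/\eps^2$ and
\[
H_\gamma(n)=\frac{mn^2}{2\eps}+\frac23\mu n^{3/2}+\gamma n.
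\]
Completing the square yields
\begin{align}
Z_{H_\gamma}={}&\frac{m\Gamma}{2\eps}(r-\alpha_*\sqrt n)^2+\frac{n(s_r-s)}{\eps}+\mu\lambda s_r\sqrt n\nonumber\\
&+(d_1-\gamma\eps)r+\gamma\lambda s_r+\xi_r+\mu F(n,r),\label{square}
\end{align}
where $F=\E[\frac23(n+\Delta_r)^{3/2}-\frac23n^{3/2}-\sqrt n\,\Delta_r]$. Convexity gives $F\ge0$, and Taylor expansion gives
\[
F=\frac{\E\Delta_r^2}{4\sqrt n}+O\bigl(n^{-3/2}(1+r)^3\bigr).
\]

Consider sequences with $n\to\infty$ and $0\le r\le n$. If $r/\sqrt n\to\alpha_*$, then $n(s_r-s)=o(\sqrt n)$, and
\begin{equation}\label{near}
Z_{H_\gamma}=\frac{m\Gamma}{2\eps}(r-\alpha_*\sqrt n)^2+\{\eps\alpha_*(\gamma_0-\gamma)+o(1)\}\sqrt n,
\end{equation}
where $\eps\alpha_*\gamma_0=\mu\lambda s+d_1\alpha_*+\mu(\rho^2c^2+\eps^2)\alpha_*^2/4$. If $r/\sqrt n$ stays away from $\alpha_*$, then
\begin{equation}\label{far}
\liminf Z_{H_\gamma}/n>0.
\end{equation}
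Indeed, for fixed $r$ the ratio tends to $s_r/\eps$. For $r\to\infty$, the first term of (\ref{square}) is at least $\delta(n+r^2)$, the last is nonnegative, and the others are $o(n+r^2)$.

For $\gamma<\gamma_0$, (\ref{near}) and (\ref{far}) show that $Z_{H_\gamma}\ge0$ for all large $n$ and all $r$. Lemma \ref{comp}, with the rule $r_*$, gives $H_\gamma\le h+C$. For $\gamma>\gamma_0$, (\ref{near}) shows that $Z_{H_\gamma}(n,\lceil\alpha_*\sqrt n\rceil)\le0$ for large $n$, and the lemma gives $h\le H_\gamma+C$. Hence $h=H_{\gamma_0}+o(n)$. Now (\ref{small}) and (\ref{far}) prove (i).

\emph{Case $\Gamma\le0$.} Here $D=1-\rho^2(1+c^2)$ is positive. This time put $H_\gamma(n)=\mu n^2+\gamma n$, with $\mu=m\{\omega+\rho(1+c^2)/2\}/D$. This choice cancels the quadratic term of $Z_{H_\gamma}(r,r)$, so for some constant $\gamma_0$,
\[
Z_{H_\gamma}(r,r)=\eps(\gamma_0-\gamma)r+o(r).
\]
Since $m-2\mu\eps=-m\Gamma/D$, we also have the exact identity
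\[
Z_{H_\gamma}(n,r)=Z_{H_\gamma}(r,r)+(n-r)\{m|\Gamma|r/D+(1+2\mu\lambda)s_r\}.
\]
For $\gamma<\gamma_0$, this is nonnegative for all large $n$ and all $r$. For $\gamma>\gamma_0$, it is eventually negative at $r=n$. As before, $h=H_{\gamma_0}+o(n)$. Then (\ref{small}) gives $(n-r_*)(m|\Gamma|r_*/D+s_*)=o(n)$. Thus $r_*\sim n$, and if $\Gamma<0$ the integer $n-r_*$ tends to zero. This proves (ii) and (iii).

Finally, start any optimal stationary rule in a recurrent class. By (\ref{W}) and Lemma \ref{avg}, $\sum_{j<k}\E N_j=O(k)$, so the class is positive recurrent. Its stationary law $\pi$ integrates $K+\tau$ by Fatou's lemma, and optimality gives $\pi(K-g\tau)=0$. The expansion of $h$ and (\ref{quad}) show that $h(N_1)-h(N_0)$ is integrable in stationarity. An integrable difference of identically distributed variables has mean zero. Hence $\pi(Z_h)=0$, and the rule attains the minimum in (\ref{opt}) throughout the class.
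\end{proof}

\section{Queue length and energy saving in heavy traffic}\label{heavy}

In this section and the next, $c>0$ and the system starts empty. The service laws are fixed. The arrival law varies so that $\eps\downarrow0$ while each moment of $A$ stays bounded. The scales of batch size and queue length are
\[
B=\frac{s}{m\eps},\qquad M=\frac{c^2B}{\eps}=\frac{c^2s}{m\eps^2}.
\]
By (\ref{mean}), $B$ is asymptotically the smallest stable fixed batch size. We take $\bar b=\lceil\beta B\rceil$ with $1<\beta\le\infty$, where $\beta=\infty$ means unlimited capacity.

\subsection{A differential equation}

Put $t_\beta=\beta^3/(2(\beta-1))$, with $t_\infty=\infty$.

\begin{lem}\label{ode}
There is a unique positive $C^1$ function $q=q_\beta$ on $[0,\infty)$ that satisfies
\begin{equation}\label{q}
q'(t)=1-\frac{2t}{q(t)^2},\qquad 0\le t<t_\beta,
\end{equation}
together with $q(t)=(t+t_\beta)/\beta$ for $t\ge t_\beta$ if $\beta<\infty$, or $q(t)-\sqrt{2t}\to1/2$ if $\beta=\infty$. Moreover, $q_\infty(0)\ge1.45$.

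On $[0,t_\beta)$, the functions $\Theta=1-q'$ and $v_*(t)=\min\{\beta,2t/q(t)\}$ increase strictly from $0$ to $1-1/\beta$ and $\beta$, respectively, and $(1-\Theta)v_*<1$. For every $t>0$,
\begin{equation}\label{min}
q(t)=\min_{0<v\le\beta}\Bigl\{\frac tv+\frac{v}{2\Theta(t)}\Bigr\},
\end{equation}
and the minimum is attained at $v_*(t)$.
\end{lem}

\begin{proof}
For $\beta<\infty$, solve (\ref{q}) backward from $q(t_\beta)=2t_\beta/\beta$. There $q'=1/\beta$ and $q>\sqrt{2t}$. The solution cannot reach the curve $\sqrt{2t}$ at a positive $t$, because $q-\sqrt{2t}$ would have a negative derivative there. Thus $0<q'<1$. Also $q(0+)\ge q(t)-t>0$ for small $t$, so the solution extends to $0$.

For $\beta=\infty$, put $x=\sqrt{1+2t}$ and $q=x+\frac12-\psi(x)$. Equation (\ref{q}) becomes
\[
\psi'=-(x-1)\,\frac{\frac14-(2x+1)\psi+\psi^2}{(x+\frac12-\psi)^2},\qquad x\ge1.
\]
Let $U(x)=7x+9+4/x$, so that $U\ge20$. We claim that the strip $0\le\psi\le1/U$ is invariant as $x$ decreases. On its lower edge, $\psi'<0$ for $x>1$. On its upper edge we need $\psi'>-U'/U^2$, which follows from
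\[
U'\,(x+0.45)^2-(x-1)\{U^2/4-(2x+1)U+1\}>0.
\]
With $z=x-1$, the left side multiplied by $4x^2$ equals
\[
7z^5+30z^4+28.2z^3-18.73z^2-11.46z+25.23.
\]
For $0\le z\le0.8$, the constant term outweighs the two negative terms. For $z\ge0.8$, the cubic and quartic terms do. This proves the claim.

Solve backward from $\psi(x_0)=0$ and let $x_0\to\infty$ along a subsequence on which $\psi(1)$ converges. The limit is a global solution in the strip. It has the required behavior at infinity, and it satisfies $q>\sqrt{2t}$ and $q(0)\ge1.45$. The right side of (\ref{q}) increases with $q$, so the distance between two positive solutions is nondecreasing. This gives uniqueness.

In both cases $0<\Theta<1$ for $t>0$. Where (\ref{q}) holds, put $v=2t/q$ and $u=(1-\Theta)v$. Then
\[
v'=(2-u)/q,\qquad \Theta'=2(1-u)/q^2.
\]
At a point where $u=1$, we have $u'=(1-\Theta)/q>0$. Hence, once $u\ge1$, it exceeds $1$ from then on. For finite $\beta$ we have $u(t_\beta)=1$, so $u<1$ before $t_\beta$. For $\beta=\infty$, reaching $u\ge1$ would make $\Theta$ eventually decreasing, although $\Theta<1$ and $\Theta\to1$. Thus $u<1$ in both cases, and the monotonicity follows.

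The unconstrained minimizer in (\ref{min}) is $\sqrt{2t\Theta}$. It equals $2t/q<\beta$ for $t<t_\beta$ and is at least $\beta$ otherwise. Substitution proves (\ref{min}).
\end{proof}

For $0\le\theta<1-1/\beta$, define
\begin{equation}\label{ell}
\ell_\beta(\theta)=\max_{t\ge0}\{q_\beta(t)-(1-\theta)t\},\qquad
\bar\ell_\beta(\theta)=\inf_{\theta<z<1-1/\beta}\frac1{2z(1-z)}.
\end{equation}
The maximum is attained where $\Theta(t)=\theta$. Hence $\ell_\beta$ is continuous and strictly increasing, with $\ell_\beta(0)=q_\beta(0)$. For $\theta>0$, the maximizer satisfies $q=v_*/\theta$ and $t=v_*^2/(2\theta)$. With $u=(1-\theta)v_*<1$, this gives
\begin{equation}\label{strict}
\ell_\beta(\theta)=\frac{1-(1-u)^2}{2\theta(1-\theta)}<\frac1{2\theta(1-\theta)}.
\end{equation}

\subsection{Bounds from test functions}

Call $f:[0,\infty)\to(0,\infty)$ \emph{admissible} if $f'$ is positive, bounded and Lipschitz. Write $y=n/M$ and $v=r/B$, and define
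\[
H_f(n)=\frac{mM^2}{\eps}\int_0^{n/M}f,\qquad
\LL f(y,v)=y+\Bigl(\frac1v-1\Bigr)f(y)+\frac v2f'(y).
\]
Let $D_f=(W+\A H_f)/(M\tau_r)$. Taylor's formula and (\ref{mean}) give, for $0\le r\le n$,
\begin{equation}\label{D}
D_f=\frac{W}{M\tau_r}+f(y)\Bigl(\frac{s_r}{\eps\tau_r}-1\Bigr)
+\frac{m}{c^2B\tau_r}\,\E\Bigl[\Delta_r^2\int_0^1(1-u)f'\Bigl(y+\frac{u\Delta_r}{M}\Bigr)du\Bigr].
\end{equation}
The first and third terms are nonnegative.

If $v$ is bounded away from zero, then $s_r/(\eps\tau_r)=(1+o(1))/v$ and $\E\Delta_r^2=(1+o(1))c^2r^2$. Using (\ref{W}), the Lipschitz property and $\E|\Delta_r|^3\le Cr^3$, we obtain
\begin{equation}\label{expand}
D_f=\LL f(y,v)+o(1)\{f(y)+v\}+O(\eps v^2),
\end{equation}
uniformly over such $r$ and over $n\ge r$.

For small $\eps$, (\ref{second}) gives $\E\Delta_r^2\ge\delta r^2$ for all $r\ge1$. For large $r$ this uses $c>0$, and for bounded $r$ it uses $s_r\ge s_*$. The third-moment bound then supplies a constant $C_0$, independent of $\eps$, such that
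\begin{equation}\label{trunc}
\E[\Delta_r^2;\ |\Delta_r|\le C_0r]\ge\delta r^2,\qquad r\ge1.
\end{equation}
Finally, for $\kappa>0$ put
\[
\Lambda_k(\kappa)=\av{W}/M-\kappa\av{I}/\eps.
\]

\begin{lem}\label{lower}
For each $\eps$, take a policy with $L_q<\infty$ and a set $\mathcal R_\eps$ of positive batch sizes such that
\[
\lim_{\eps\to0}\limsup_k\av{\tau_r\mathbf 1\{r\ge1,\ r\notin\mathcal R_\eps\}}=0.
\]
Suppose that all limit points of $r/B$, for $r\in\mathcal R_\eps$ and $\eps\to0$, lie in $\mathcal V\subseteq[0,\infty]$. Let $f$ be admissible, with $\LL f(y,v)\ge g$ for $y\ge0$ and $v\in\mathcal V\cap(0,\infty)$. Assume one of the following:
\begin{itemize}
\item[(a)] $f$ is bounded;
\item[(b)] for some $\bar v\in(1,\infty]$, $\mathcal V\subseteq[0,\bar v]$ and $\limsup_{y\to\infty}(1-1/\bar v)f(y)/y\le1$.
\end{itemize}
Then $\liminf_{\eps\to0}\liminf_k\Lambda_k(f(0))\ge g$.
\end{lem}

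\begin{proof}
Assume (a). Consider a sequence with $\eps\to0$, $r\in\mathcal R_\eps$ and $n\ge r$, along which $y\to y_0$ and $v\to v_0$ in $[0,\infty]$. The second term of (\ref{D}) is always at least $-\sup f$. There are four cases.
\begin{itemize}
\item If $y_0=\infty$, the first term tends to infinity by (\ref{W}).
\item If $v_0=0$, then $\eps\tau_r\to0$, and the second term tends to infinity.
\item If $y_0<\infty$ and $v_0=\infty$, restrict the third term to $|\Delta_r|\le C_0r$. Since $r\le n$, the argument of $f'$ stays in a compact set, on which $f'$ is bounded away from zero. By (\ref{trunc}), this term is at least $\delta v\to\infty$.
\item Otherwise, (\ref{expand}) gives $D_f\to\LL f(y_0,v_0)\ge g$.
\end{itemize}
Also $D_f(n,0)\ge f(0)(1/\eps-1)$. Hence, for $\eta>0$ and small $\eps$, every pair $(n,r)$ satisfies
\[
D_f\ge g-\eta+(f(0)-\eta)I/\eps-C\,\mathbf 1\{r\ge1,\ r\notin\mathcal R_\eps\}.
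\]
Multiply by $\tau_r$ and average. Since $H_f$ has linear growth, Lemma \ref{avg} gives $\av{\A H_f}\to0$ and $\limsup_k\av{I}\le\eps$. Letting $\eps\to0$ and then $\eta\to0$ proves the claim.

Assume (b), and fix $\eta\in(0,1)$. Choose $y_1$ so that
\[
y-(1-1/\bar v)(1-\eta)f(y)\ge(1-\eta)g,\qquad y\ge y_1.
\]
Define $\hat f(0)=(1-\eta)f(0)$ and $\hat f'(y)=(1-\eta)f'(y)e^{-(y-y_1)^+}$. Then $\hat f$ is bounded and admissible, and $\hat f\le(1-\eta)f$. For $y\le y_1$ we have $\LL\hat f=\eta y+(1-\eta)\LL f$. For $y\ge y_1$ we have $\LL\hat f\ge y-(1-1/\bar v)\hat f$. Thus $\LL\hat f\ge(1-\eta)g$ on the required set. Apply (a) to $\hat f$ and let $\eta\to0$, again using $\limsup_k\av{I}\le\eps$.
\end{proof}

\begin{lem}\label{upper}
Let $f$ be admissible. Suppose that $\delta\le v(y)\le C\sqrt{1+y}$ and $\LL f(y,v(y))=g$ for all $y\ge0$. Consider the rule that serves $\lceil Bv(n/M)\rceil$ customers when that many are present, and idles otherwise. It has $L_q<\infty$ for small $\eps$, and
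\[
\limsup_{\eps\to0}\limsup_k\Lambda_k(f(0))\le g.
\]
\end{lem}

\begin{proof}
At states where the rule serves, (\ref{expand}) gives $D_f=g+o(1)(1+y)$ uniformly. Rounding contributes only $O(\eps)(1+y)$. At states where it idles, $y\le C\eps\sqrt{1+y}$, so $y=O(\eps)$ and (\ref{D}) gives $D_f=f(0)/\eps+O(1)$. By (\ref{W}), for any $\eta\in(0,1)$ and small $\eps$, every state therefore satisfies
\[
(1-\eta)W+\A H_f\le(g+\eta)M\tau_r+(f(0)+\eta)MI/\eps.
\]
Average this inequality. Since $H_f\ge0$, the first part of Lemma \ref{avg} lets us drop the term $\av{\A H_f}$ in the limit, and $L_q<\infty$ follows. The second part gives $\limsup_k\av{I}\le\eps$. Hence $L_q/M$ is bounded, and the terms containing $\eta$ contribute only $O(\eta)$.
\end{proof}

The next lemma handles the partial batches of an $(a,b)$ rule without any knowledge of its boundary probabilities.

\begin{lem}\label{clear}
Uniformly over policies with $L_q<\infty$,
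\[
\limsup_k\av{\tau_r\mathbf 1\{1\le r=n\le\eps^{-3/2}\}}=O(\eps^{1/4}).
\]
\end{lem}

\begin{proof}
Put $\bar n=(1+C_0)\eps^{-3/2}$ and $\Psi(x)=\int_0^x\sqrt{\min(u,\bar n)}\,du$. By convexity and (\ref{mean}), every action satisfies
\[
\A\Psi\ge\Psi'(n)\E\Delta_r\ge-C\eps^{1/4}\tau_r.
\]
Suppose that $1\le r=n\le\eps^{-3/2}$. On the event $|\Delta_r|\le C_0n$, we have $\Psi''\ge\delta/\sqrt n$ between $n$ and $n+\Delta_r$. By (\ref{trunc}), the preceding bound improves by $\delta n^{3/2}$, which is at least a constant multiple of $\tau_r$. Since $\Psi$ has linear growth, averaging and Lemma \ref{avg} finish the proof.
\end{proof}

\subsection{The optimal trade-off}

By Lemma \ref{avg}, a policy with finite mean queue length has $\mathrm{ESF}\le\eps$. Let $L^*(\theta)$ be the infimum of $L_q$ over all policies with $\mathrm{ESF}\ge\theta\eps$. Let $L^{ab}(\theta)$ be the same infimum over policies of $(a,b)$ type. Thresholds and vacations may depend on $\eps$.

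\begin{thm}\label{thmB}
Let $c>0$, $\bar b=\lceil\beta B\rceil$ with $1<\beta\le\infty$, and $0\le\theta<1-1/\beta$. As $\eps\to0$,
\[
\frac{L^*(\theta)}{M}\to\ell_\beta(\theta),\qquad
\frac{L^{ab}(\theta)}{M}\to\bar\ell_\beta(\theta),
\]
and $\ell_\beta(\theta)<\bar\ell_\beta(\theta)$. In particular, for unlimited capacity,
\[
L^*(0)\sim q_\infty(0)\,\frac{c^2s}{m(1-\rho)^2},\qquad
L^{ab}(0)\sim\frac{2c^2s}{m(1-\rho)^2}.
\]
\end{thm}

\begin{proof}
\emph{Lower bound for all policies.} For $\kappa>0$, put $g(\kappa)=q(\kappa)-\kappa$. Let $f_\kappa$ be the inverse of
\[
t\longmapsto\int_\kappa^t\Theta=t-q(t)+g(\kappa),\qquad t\ge\kappa.
\]
Then $f_\kappa(0)=\kappa$ and $f_\kappa'=1/\Theta(f_\kappa)$. The function $\Theta$ is Lipschitz, is bounded away from zero on $[\kappa,\infty)$, and tends to $1-1/\beta$. Hence $f_\kappa$ is admissible and $(1-1/\beta)f_\kappa(y)/y\to1$. With $t=f_\kappa(y)$, (\ref{min}) gives
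\begin{equation}\label{hjb}
\LL f_\kappa(y,v)=g(\kappa)-q(t)+\frac tv+\frac{v}{2\Theta(t)}\ge g(\kappa),\qquad 0<v\le\beta,
\end{equation}
with equality at $v=v_*(t)$. Apply Lemma \ref{lower} with $\mathcal V=[0,\beta]$ and with all permitted batch sizes in $\mathcal R_\eps$. For any policies with $L_q<\infty$,
\begin{equation}\label{LB}
\liminf_{\eps\to0}\liminf_k\Lambda_k(\kappa)\ge g(\kappa).
\end{equation}
It follows that $\liminf L^*(\theta)/M\ge\sup_{\kappa>0}\{g(\kappa)+\kappa\theta\}=\ell_\beta(\theta)$.

\emph{Matching rules.} Use the rule of Lemma \ref{upper} with
\begin{equation}\label{rule}
v(y)=v_*(f_\kappa(y)).
\end{equation}
It respects the capacity. The lemma applies because $0<v_*(\kappa)\le v(y)\le\sqrt{2f_\kappa(y)}$, and it gives $\limsup_{\eps}\limsup_k\Lambda_k(\kappa)\le g(\kappa)$. Subtract (\ref{LB}) at $\kappa-\eta$ and at $\kappa+\eta$. Every limit point of $\av{I}/\eps$, as $k\to\infty$ and then $\eps\to0$, lies between
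\[
\frac{g(\kappa-\eta)-g(\kappa)}{\eta}\quad\text{and}\quad\frac{g(\kappa)-g(\kappa+\eta)}{\eta}.
\]
Let $\eta\to0$ and recall that $g'=-\Theta$. For this rule,
\[
\mathrm{ESF}/\eps\to\Theta(\kappa),\qquad L_q/M\to g(\kappa)+\kappa\Theta(\kappa)=\ell_\beta(\Theta(\kappa)).
\]
If $\theta<\Theta(\kappa)<1-1/\beta$, the rule meets the energy constraint for small $\eps$. Letting $\Theta(\kappa)\downarrow\theta$ proves the first limit.

\emph{Lower bound for policies of $(a,b)$ type.} Take such policies with $L_q<\infty$ and $\mathrm{ESF}\ge\theta\eps$. Pass to a subsequence on which $b/B\to v_0\in[0,\beta]$. Put
\[
\mathcal R_\eps=\{r:\ \min(b,\eps^{-3/2})\le r\le b\}.
\]
Any batch outside this set has $r=n\le\eps^{-3/2}$, so it is covered by Lemma \ref{clear}. Since $\eps^{-3/2}/B\to\infty$, Lemma \ref{lower} applies with $\mathcal V=\{v_0\}$.

If $v_0$ is $0$ or $\infty$, any bounded admissible $f$ works with every $g$, so $L_q/M\to\infty$. If $0<v_0\le1$, take $f(y)=1+G(1-e^{-y})$. Then $\LL f\ge y+v_0Ge^{-y}/2$, whose infimum tends to infinity with $G$. Again $L_q/M\to\infty$.

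If $1<v_0<\infty$, put $z=1-1/v_0$ and $f(y)=\kappa+y/z$. Then
\begin{equation}\label{lin}
\LL f(y,v_0)=\frac1{2z(1-z)}-\kappa z.
\end{equation}
Lemma \ref{lower}, with $\bar v=v_0$, gives
\[
\liminf L_q/M\ge\frac1{2z(1-z)}+\kappa(\theta-z)\qquad\text{for every }\kappa>0.
\]
If $z<\theta$, let $\kappa\to\infty$. Otherwise let $\kappa\to0$. In all cases, $\liminf L_q/M\ge\bar\ell_\beta(\theta)$.

\emph{Matching $(a,b)$ rules.} For $\theta<z<1-1/\beta$, take $a=b=\lceil B/(1-z)\rceil$ without vacations. By (\ref{lin}), Lemma \ref{upper} applies to this one rule for every $\kappa>0$. Letting $\kappa\to0$ gives $\limsup L_q/M\le1/(2z(1-z))$. Letting $\kappa\to\infty$ gives $\liminf\mathrm{ESF}/\eps\ge z>\theta$. This proves the second limit.

\emph{Strict inequality.} The infimum in (\ref{ell}) is the value at some $z_0\in[\theta,1-1/\beta]\cap(0,1)$. If $z_0=\theta$, use (\ref{strict}). If $z_0>\theta$, strict monotonicity and (\ref{strict}) give $\ell_\beta(\theta)<\ell_\beta(z_0-)\le\bar\ell_\beta(\theta)$.
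\end{proof}

The proof shows that vacations cannot improve the best $(a,b)$ rule to leading order. The improvement under (\ref{rule}) comes from serving smaller batches when the queue is shorter, even though enough customers are waiting to fill a larger one.

\section{Joint distribution at an arbitrary slot under a square-root rule}\label{joint}

Rule (\ref{rule}) and the best $(a,b)$ rule both require knowledge of $\eps$. The next rule does not. In steady state, let $Q$ be the queue length at an arbitrary slot. Let $R$ be the initial size of the batch then in service, with $R=0$ in an idle slot.

\begin{thm}\label{thmC}
Let $c>0$, $\bar b=\infty$ and $\chi>0$. Consider the rule
\[
r(n)=\min\{n,\lceil\alpha\sqrt n\rceil\},\qquad \alpha^2=\frac{\chi s}{mc^2}.
\]
For every $\rho<1$, it has a unique stationary distribution, and all moments of this distribution are finite. As $\eps\to0$,
\[
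\Bigl(\frac QM,\frac RB\Bigr)\Rightarrow\Bigl(\frac{V^2}{\chi},V\Bigr),\qquad
\frac{L_q}{M}\to\frac1\chi+\frac34+\frac\chi8,
\]
where $V$ has the gamma law with shape $1+4/\chi$ and rate $4/\chi$. The best choice is $\chi=2\sqrt2$, and consequently
\begin{equation}\label{const}
1.45\le q_\infty(0)\le\frac{3+2\sqrt2}{4}<1.4572.
\end{equation}
\end{thm}

\begin{proof}
Let $H_j(n)=n^{j/2}$ for an integer $j\ge2$. For $u\ge-1$,
\[
(1+u)^{j/2}=1+\frac j2u+\frac{j(j-2)}8u^2+O(|u|^3+|u|^{j+3}).
\]
Put $z=\sqrt n$, so that $r=\alpha z+O(1)$. Apply the expansion with $u=\Delta_r/n$, and use (\ref{S})--(\ref{second}). Uniformly in $n$ and $\eps$,
\begin{equation}\label{mom}
\frac2j\A H_j=\frac sm\Bigl(1+\frac{(j-2)\chi}4\Bigr)z^{j-2}-\eps\alpha z^{j-1}
+O\bigl(\eps z^{j-2}+(1+z)^{j-3}\bigr).
\end{equation}
The error term also covers the state $n=0$.

For fixed $\eps$, this gives $\A H_j\le C-\delta z^{j-1}$. State $0$ is accessible from every state. Foster's criterion therefore gives a unique stationary law, and these drift inequalities make all its moments finite. Let $N$ have this law. Then $\E\A H_j(N,r(N))=0$ for every $j$.

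Put $X=\alpha\sqrt N/B$. For $j=2$, the exact formula (\ref{mean}) gives $\eps\,\E r(N)\ge\lambda s_*$. Thus $\E X\ge\delta$ for small $\eps$, and $\E\sqrt N\to\infty$. For $j\ge3$, the expected error in (\ref{mom}) is consequently $o(\E N^{(j-2)/2})$. Taking $j=i+2$ gives
\[
\frac{\E X^{i+1}}{\E X^i}\to1+\frac{i\chi}4,\qquad i\ge1.
\]

At an arbitrary slot, the state at the latest decision epoch has the law of $N$ biased by $\tau_{r(N)}=mB(X+O(\eps))$. Under this law, the $i$th moment of $X$ is
\[
(1+o(1))\frac{\E X^{i+1}}{\E X}\longrightarrow\prod_{l=1}^i\Bigl(1+\frac{l\chi}4\Bigr).
\]
These are the moments of $V$, and they determine its law. Hence $X\Rightarrow V$ at an arbitrary slot, with convergence of moments.

We have $R/B=X+O(\eps)$ and $N/M=X^2/\chi$. During an action $r$, the queue length differs from its initial value by at most $r+A(T_r)$. The mean of $|Q-N|$ at an arbitrary slot is therefore at most
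\[
C\,\frac{\E(1+r(N))^2}{\E\tau_{r(N)}}=O(B)=o(M).
\]
This proves the joint convergence. It also gives
\[
\frac{L_q}{M}\to\frac{(1+\chi/4)(1+\chi/2)}{\chi}=\frac1\chi+\frac34+\frac\chi8.
\]
The minimum is $(3+2\sqrt2)/4$, at $\chi=2\sqrt2$. Theorem \ref{thmB} and Lemma \ref{ode} now give (\ref{const}).
\end{proof}

By (\ref{const}), the limiting ratio of this rule's mean queue length to the optimum is below $1.005$. Its limiting ratio to that of the best $(a,b)$ rule is $(3+2\sqrt2)/8<0.729$.

\section{Particular cases and numerical illustrations}\label{cases}

\begin{itemize}
\item \textbf{Phases with affine means.} Let $0<p\le1$, $\E S_r=m_Fr+s_F$ and, for $y\ge1$, $\E S^O_y=m_Oy+s_O$. Here $m_F,s_F>0$ and $m_O,s_O\ge0$. Let each phase be deterministic, geometric, or negative binomial with a fixed number $k$ of stages. Write $c_F^2$ and $c_O^2$ for $0$, $1$ or $1/k$, accordingly. Then
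\[
\tau_r=(m_F+pm_O)r+s_F+s_O\{1-(1-p)^r\}.
\]
The variance of each phase is a polynomial of degree at most two in its size. Conditioning on $Y$ shows that $\Var T_r$ is such a polynomial up to exponentially small terms. The $j$th moment of each phase is bounded by a constant times the $j$th power of its mean. Thus (\ref{S}) holds with
\[
m=m_F+pm_O,\qquad s=s_F+s_O,\qquad c^2m^2=c_F^2m_F^2+p^2c_O^2m_O^2.
\]
In particular, the deterministic FES and negative binomial SOS of \cite[Section 10.1]{VP}, extended to all batch sizes, have $c>0$.

\item \textbf{Geometric FES and SOS.} Combine the means $(r+1)/0.95$ and $(y+2)/1.85$ used in \cite[Section 10]{VP}, with $p=1/2$ and unlimited capacity. Then $m\approx1.323$, $s\approx2.134$ and $c^2\approx0.675$. For the mean queue length, the transition in Theorem \ref{thmA} occurs at $\rho\approx0.597$. In heavy traffic, the best $(a,b)$ rule has $b\approx3.23/\eps$ and $L_q\approx2.18/\eps^2$. Serving about $2.6\sqrt n$ customers gives $L_q\approx1.59/\eps^2$.

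\item \textbf{Response time without SOS.} Taking $w_r=r\tau_r$ counts all customers in the system and gives $\omega=1$. An affine energy cost may be added. This is a slotted version of the problem in \cite{XZN}, with unlimited capacity. Here $\Gamma=\rho c^2+1-\rho>0$, so the square-root law holds at every load, even for deterministic service.
\end{itemize}

Table \ref{tab} shows the two limits in Theorem \ref{thmB} for unlimited capacity. The values of $\ell_\infty$ come from a coarse Runge--Kutta integration of (\ref{q}) and are not used in any proof. The same calculation gives $q_\infty(0)\approx1.453$ and $q_2(0)\approx1.60$. The latter indicates a gain of about $20\%$ even when the capacity is no larger than the best fixed $b$.

\begin{table}[h]
\centering
\caption{Limiting value of $L_q/M$ subject to $\mathrm{ESF}\ge\theta(1-\rho)$}\label{tab}
\begin{tabular}{|l|c|c|c|c|c|c|}\hline
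$\theta$ & 0 & 0.327 & 0.495 & 0.597 & 0.664 & 0.749\\\hline
All policies, $\ell_\infty$ & 1.45 & 1.54 & 1.70 & 1.91 & 2.13 & 2.59\\\hline
$(a,b)$ type, $\bar\ell_\infty$ & 2.00 & 2.00 & 2.00 & 2.08 & 2.24 & 2.66\\\hline
\end{tabular}
\end{table}

\section{Conclusion and future scopes}

For service times satisfying (\ref{S}) and unlimited capacity, we have determined the asymptotic optimal server size for long queues at every load. For $c>0$, we have also found the exact heavy-traffic trade-off between queue length and energy saving. Under the conditions of Theorem \ref{thmB}, no choice of thresholds or vacations lets an $(a,b)$ rule reach it.

Three questions remain. Theorem \ref{thmA} does not describe the optimal action at short queues. The heavy-traffic results give no rate of convergence and do not cover $c=0$. Finally, our energy measure does not charge for waking the server, and such a charge could give queue-length-dependent vacations a role of their own.

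\end{document}
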